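# Proximal Gradient Method Using an Adaptive Operator Stepsize: Spectral Rates with the Ordinary Proximal Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f+g$ in a Hilbert space, where $g$ is any proper, lower semi-continuous convex function, accessed only through its values and its ordinary proximal operator. The convex function $f$ is smooth, with an unknown modulus, in an unknown seminorm $\|A\cdot\|$. Given a bound on the distance to a solution, we construct a method whose total number of gradient and proximal evaluations is governed by the singular values of $A$. For a quadratic modulus and singular values $O(i^{-q})$, accuracy $\varepsilon$ costs $O(\varepsilon^{-1/(2+2q)})$ evaluations plus a logarithm of the initial gap, against $O(\varepsilon^{-1/2})$ for FISTA. Lower bounds show that the count is optimal up to a logarithmic factor for every spectrum, and has the optimal order for power-law spectra. The result concerns oracle complexity: the method solves auxiliary finite-dimensional convex programs exactly, and its absolute constants are large.

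**MSC:** 65K05; 90C25; 90C60

**Keywords:** proximal gradient method; adaptive stepsize; singular values; inscribed ellipsoid; oracle complexity

## 1. Introduction and Preliminaries

Many models in imaging and learning take the form

$$\min_{x\in H}F(x),\qquad F=f+g. \tag{1.1}$$

Here $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex and differentiable, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. For $\alpha>0$, the operator $\operatorname{prox}_{\alpha g}=(I+\alpha\partial g)^{-1}$ satisfies

$$y=\operatorname{prox}_{\alpha g}(u)\iff (u-y)/\alpha\in\partial g(y). \tag{1.2}$$

An *oracle call* is one evaluation of $(f,\nabla f)$, of $g$, or of $\operatorname{prox}_{\alpha g}$ with a scalar $\alpha$.

When $\nabla f$ is $L$-Lipschitz, the standard method is FISTA, due to Beck and Teboulle [1].

**Algorithm 1.1.** Let $x^0=x^1$, $t_0=1$, $t_n=\big(1+\sqrt{1+4t_{n-1}^2}\big)/2$, $\theta_n=(t_{n-1}-1)/t_n$ and $\alpha_n=1/L$. Compute

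$$z^n=x^n+\theta_n(x^n-x^{n-1}),\qquad x^{n+1}=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n)). \tag{1.3}$$

Its error is $O(LR^2/n^2)$, where $R$ bounds the distance from $x^0$ to a solution. Kankam and Cholamjiak [2] replaced $1/L$ by a stepsize learned from gradient differences.

**Algorithm 1.2.** Given $\bar\delta\in(0,1)$, $\alpha_1>0$ and $\theta_n\ge0$, use (1.3) with

$$\alpha_{n+1}=\min\left\{\frac{\bar\delta\|z^n-x^{n+1}\|}{\|\nabla f(z^n)-\nabla f(x^{n+1})\|},\ \alpha_n\right\},$$

keeping $\alpha_n$ if the denominator vanishes.

They studied weak convergence for summable $(\theta_n)$ and reported better deblurring results than FISTA. This raises the question of how much an adaptive method can gain over FISTA with the same oracle. In terms of $L$ alone, the order $n^{-2}$ is optimal [3], and adaptive methods already attain it and its Hölder analogues [4, 5]. A blurring operator, however, has decaying singular values, which $L$ does not record.

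Such decay is known to help for unconstrained quadratics [6, 7]. Gains for nonquadratic functions were obtained under a Lipschitz Hessian in [7, 8], and the dependence on the ambient dimension was treated in [9]. For matrix games, low-rank models reduce the number of matrix-vector products [10].

For (1.1), the obstacle is $g$. A change of metric calls for the proximal operator in the new metric, which requires an inner method [11, 12]. Nesting a cutting-plane method and a gradient method, as in [13], multiplies their costs.

In this work we show that the ordinary proximal operator is enough. Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We assume

$$D_f(y,x)\le\omega(\|A(y-x)\|)\qquad(x,y\in H), \tag{1.4}$$

where $A\ne0$ is a bounded linear operator into a Hilbert space. The modulus $\omega$ is positive on $(0,\infty)$ with $\omega(0)=0$, and $\omega(t)/t$ is nondecreasing while $\omega(t)/t^2$ is nonincreasing. Thus $\nabla f$ need not be Lipschitz. Neither $A$ nor $\omega$ is given to the method.

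Let $s_i=\sup_{\dim V=i}\inf_{u\in V,\|u\|=1}\|Au\|$ be the singular values of $A$, with $s_i=0$ for $i>\dim H$. For a fixed $R>0$, put

$$\beta_t=\sup_{k\ge1}(e^{-t}s_1\cdots s_k)^{1/k},\qquad \Phi(t)=t\,\omega\!\left(\frac{R\beta_t}{t^{3/2}}\right),\qquad N_*(\varepsilon)=\min\{n\ge1:\Phi(n)\le\varepsilon\}.$$

The numbers $\beta_t$ are the classical expression for the entropy numbers of a diagonal operator [14]. With $\log_+=\max\{\log,0\}$, the definitions give

$$\sum_i\log_+(s_i/\beta_t)\le t,\qquad \Phi(\lambda t)\le\lambda^{-1/2}\Phi(t)\quad(\lambda\ge1). \tag{1.5}$$

For $\omega(t)=t^2/2$ we have $\Phi(n)=\beta_n^2R^2/(2n^2)$. This is the bound for FISTA with $\beta_n^2$ in place of $L=s_1^2$.

Suppose that $x^0\in\operatorname{dom}g$ and that a minimizer lies within a known distance $R$ of $x^0$. We prove that $O(\sum_jN_*(2^j\varepsilon))$ oracle calls give accuracy $\varepsilon$, where the sum runs over the dyadic scales from $\varepsilon$ to the initial gap. We also prove that order $N_*(\varepsilon)$ calls are necessary, even for randomized methods.

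Several ingredients come from earlier work.

- Lemma 1.3 adapts the inscribed ellipsoid argument of [15] to the Gaussian relative entropy used in [16].
- Acceleration was combined with levels and cutting planes in [17, 18].
- Separation in primal and dual variables is the idea of projective splitting [19].
- Determinant bounds on the number of updates are familiar from [20].
- Our lower bounds build on the constructions in [3, 21–23].

The main new step is a localization procedure for the multiplier that couples $f$ and $g$. Its progress survives the updates of the metric, so no inner proximal problem has to be solved.

Section 2 contains the main theorems, Section 3 applies them to image restoration, and Section 4 concludes. We first collect three lemmas.

Call an operator *admissible* if it is self-adjoint, positive definite, and a finite-rank perturbation of a positive multiple of $I$. Write $\|u\|_Q^2=\langle Qu,u\rangle$ and $(v\otimes v)u=\langle v,u\rangle v$. Determinants are taken only of finite-rank perturbations of $I$. For such a $G\succ0$ and a finite-rank $W\succeq0$,

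$$\log\det G\le\log\det(G+W)\le\log\det G+\operatorname{tr}(G^{-1}W). \tag{1.6}$$

For admissible $Q$, a *$Q$-ellipsoid* is a pair $(c,\Sigma)$ with $\Sigma$ admissible and $Q\Sigma-I$ of finite rank. We identify it with the set $\{u:\|u-c\|_{\Sigma^{-1}}\le1\}$. It lies in $\{u:\langle v,u\rangle\le\gamma\}$ exactly when $\langle v,c\rangle+\|v\|_\Sigma\le\gamma$. Define

$$K_Q(\Sigma)=\operatorname{tr}(Q\Sigma-I)-\log\det(Q\Sigma)\ge0.$$

**Lemma 1.3.** *Let $\mathcal C$ be a finite intersection of closed half-spaces with nonempty interior, and let $c_0\in H$. The cost $\|c-c_0\|_Q^2+K_Q(\Sigma)$ has a unique minimizer $(c,\Sigma)$ among the $Q$-ellipsoids in $\mathcal C$, and $\Sigma\preceq Q^{-1}$. Suppose that the cost of another $Q$-ellipsoid $(c',\Sigma')\subset\mathcal C$ exceeds the minimum by $\xi$. Then:*

1. *$\xi\ge\|c'-c\|_Q^2$.*
2. *If $\xi<1/50$, then $\|c'-c\|_{\Sigma^{-1}}<1/4$, and $(c',\Sigma')$ contains every $u$ with $\|u-c\|_{\Sigma^{-1}}\le1/2$.*
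3. *$\xi\ge\frac2{25}\big(\|c'-c\|_{\Sigma^{-1}}-\frac14\big)_+$.*

*Proof.* After an affine change of variables, $Q=I$ and $c_0=0$. Let $\Pi$ project onto the span of the normals of $\mathcal C$. Replacing $(c,\Sigma)$ by $(\Pi c,\Pi\Sigma\Pi+I-\Pi)$ preserves the constraints. By Fischer's determinant inequality, it does not increase the cost. The problem is therefore finite-dimensional, with compact sublevel sets.

In the variables $(c,\Sigma^{1/2})$, the constraints are convex and the cost is strictly convex. This gives existence and uniqueness. Truncating the eigenvalues of $\Sigma$ at $1$ shows that $\Sigma\preceq I$.

At parameter $\lambda$ on the segment joining the two ellipsoids in these variables, the excess cost lies between $0$ and $\lambda\xi-\lambda(1-\lambda)\|c'-c\|^2$. Letting $\lambda\downarrow0$ proves (1).

For (2), work in a finite-dimensional subspace containing the normals, both centers, and the ranges of $\Sigma-I$ and $\Sigma'-I$. Write

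$$\Sigma=XX^*,\qquad\Sigma'=XD^2X^*,\qquad c'-c=Xy,\qquad D=\operatorname{diag}(d_j)\succ0.$$

Consider the two ellipsoids with center $(c+c')/2$ and shapes

$$\Sigma_1=\tfrac14X(I+D)^2X^*,\qquad \Sigma_2=X(D+\tfrac14y\otimes y)X^*.$$

The first lies in $\mathcal C$ by the triangle inequality. For the second, take a constraint with normal $v$. Its slacks at $c$ and $c'$ satisfy $\gamma\ge\|X^*v\|$ and $\gamma'\ge\|DX^*v\|$. Hence

$$\|v\|_{\Sigma_2}^2\le\gamma\gamma'+\tfrac14(\gamma-\gamma')^2=\tfrac14(\gamma+\gamma')^2,$$

so the second ellipsoid also lies in $\mathcal C$.

For each new ellipsoid, the squared norm of the center plus the trace of the shape is at most the average of that quantity over the two original ones. Comparing determinants and using minimality, we obtain

$$\sum_j\log\frac{(1+d_j)^2}{4d_j}\le\frac\xi2,\qquad \log\big(1+\tfrac14\langle D^{-1}y,y\rangle\big)\le\frac\xi2.$$

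Both $\log(49/48)$ and $\log(1+3/256)$ exceed $1/100$. So $\xi<1/50$ forces $3/4<d_j<4/3$, and then $\|y\|<1/4$. For $\|w\|\le1/2$ it follows that $\|D^{-1}(w-y)\|<1$. This proves (2).

Finally, if $t=\|c'-c\|_{\Sigma^{-1}}\ge1/4$, apply (2) at the parameter $\lambda=1/(4t)$ of the segment. This gives $\xi/(4t)\ge1/50$, and (3) follows. ∎

**Lemma 1.4.** *Let $Q$ be admissible.*

1. *If $W=\sum_{i=1}^nv_i\otimes v_i$ and $\Sigma=(Q+W)^{-1}$, then $\|v_i\|_\Sigma\le1$ for all $i$, and $K_Q(\Sigma)\le\log\det(I+Q^{-1}W)$.*
2. *Let $Q'\preceq Q$ be admissible, with $Q-Q'$ of finite rank. Every $Q'$-ellipsoid $(c,\Sigma')$ contains a $Q$-ellipsoid $(c,\Sigma)$ with $K_Q(\Sigma)\le K_{Q'}(\Sigma')$.*

*Proof.* For a finite-rank $W\succeq0$,

$$K_Q((Q+W)^{-1})=\operatorname{tr}\chi(W^{1/2}Q^{-1}W^{1/2}),\qquad \chi(t)=\log(1+t)-\frac t{1+t}.$$

Together with $v_i\otimes v_i\preceq\Sigma^{-1}$, this gives (1). For (2), truncation of eigenvalues lets us assume $\Sigma'=(Q'+W)^{-1}$ with $W\succeq0$. Take $\Sigma=(Q+W)^{-1}$ and use that $\chi$ is increasing. ∎

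**Lemma 1.5.** *Let $d_0=0$ and $d_1,\dots,d_n\in H$. For every $\lambda>0$,*

$$\log\det\Big(I+\sum_{i=1}^nd_i\otimes d_i\Big)\le2n\lambda+\lambda^{-2}\sum_{i=1}^n\|d_i-d_{i-1}\|^2.$$

*Proof.* Let $G$ and $\Gamma$ be the Gram matrices of the vectors and of their increments. Let $E$ have $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. Then $\det E=1$, $\Gamma=EGE^*$ and $E+E^*\succeq0$. By (1.6),

$$\det(I+G)=\det(EE^*+\Gamma)\le\det(EE^*+\lambda^2I)\exp(\lambda^{-2}\operatorname{tr}\Gamma).$$

Moreover, $EE^*+\lambda^2I\preceq(E+\lambda I)(E+\lambda I)^*$, and the last matrix has determinant $(1+\lambda)^{2n}$. ∎

## 2. Main Results

Throughout this section, $f$ and $g$ are as in (1.1), and (1.4) holds. The first algorithm starts from $a\in\operatorname{dom}g$. It either lowers $F$ by $\delta$ or certifies that $F$ cannot be lowered by $3\delta$ within distance $4R$ of $a$.

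It maintains a polyhedron $\mathcal X$ of points, a polyhedron $\mathcal P$ of multipliers, and an operator stepsize $B^{-1}$. As in Algorithm 1.2, the stepsize decreases when a test on gradient differences fails. It never enters the proximal operator.

For a parameter $T>0$, a point $u\in H$ and a $(TB)^{-1}$-ellipsoid $(p,\Sigma)$, define

$$\Lambda_u(p,\Sigma)=\frac2T\big(f(a)-f(u)+\langle p,u-a\rangle\big)+K_{(TB)^{-1}}(\Sigma),$$

$$J_u(p,\Sigma)=\Lambda_u(p,\Sigma)+\frac1T\|p-\nabla f(u)\|_{B^{-1}}^2.$$

Up to an additive constant, $J_u$ is a cost of the kind in Lemma 1.3. Below, $\kappa\in(0,1)$ is an absolute constant.

**Algorithm 2.1.** Given $a\in\operatorname{dom}g$ and $\delta,R>0$, set $N=\kappa^{-2}$.

**Step 0.** Set

$$\sigma=\frac{4R}{\sqrt N},\qquad T=\frac\delta N,\qquad\eta=\frac T{4000},\qquad\mu=\frac{\kappa^2N\delta}{\sigma^2},\qquad\alpha=\frac{\sigma^2}{\kappa\delta}.$$

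Let $B=\mu I$, $\mathcal X=\mathcal P=H$ and $b=\bar x=a$. Start an empty list of pairs.

**Step 1.** Minimize $\|c-a\|^2/\sigma^2+K_{I/\sigma^2}(S)$ over the $(I/\sigma^2)$-ellipsoids $(c,S)\subset\mathcal X$. If there is none, or if the minimum exceeds $3N$, stop and report *no descent*. Otherwise let $c$ be the optimal center.

If $\mathcal P$ has empty interior, go to Step 5. Otherwise let $(p,\Sigma)\subset\mathcal P$ minimize $J_b$.

**Step 2.** Compute

$$x=b+B^{-1}(p-\nabla f(b)),\qquad d=c-x,\qquad w=\|d\|_\Sigma,$$

$$\tau=\frac{T}{250(w+4\delta)},\qquad z=x+\tau d,\qquad\tilde p=p-\frac{\Sigma d}{2w},$$

with $\tilde p=p$ if $d=0$.

**Step 3.** For $u=b$ and $u=z$, test

$$\|\nabla f(x)-\nabla f(u)\|_{B^{-1}}^2\le\tfrac14\big(D_f(x,u)+\eta\big). \tag{2.1}$$

- If a test fails, choose one failing $u$, replace $B$ by
$$B+\frac{(\nabla f(x)-\nabla f(u))\otimes(\nabla f(x)-\nabla f(u))}{D_f(x,u)+\eta}, \tag{2.2}$$
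and set $b=\bar x$. If now $\log\det(B/\mu)>N$, double $N$ and go to Step 0. Otherwise go to Step 1.
- If both tests hold, set $\bar x=x$. Go to Step 5 if $\Lambda_x(p,\Sigma)>4N$, and to Step 4 otherwise.

**Step 4.** Put $r=\|\nabla f(z)-p\|_{B^{-1}}$. If

$$\langle\nabla f(z)-\tilde p,d\rangle\le2Nr^2-\delta, \tag{2.3}$$

set $b=z$ (a *shift*) and go to Step 1. Otherwise compute

$$y=\operatorname{prox}_{\alpha g}(c-\alpha\tilde p),\qquad m=\tfrac12\big(\delta+Nr^2+\|c-y\|^2/\alpha\big),$$

and define the affine functions

$$\ell(u)=f(z)+\langle\nabla f(z),u-z\rangle+g(y)+\langle(c-y)/\alpha-\tilde p,u-y\rangle,$$

$$\psi(p')=f(z)+g(y)+\langle p',y-z\rangle.$$

- If $\psi(\tilde p)+m<F(a)-\delta$, intersect $\mathcal P$ with $\{\psi+m\ge F(a)-\delta\}$ and add $(z,y)$ to the list (a *dual cut*).
- Otherwise intersect $\mathcal X$ with $\{\ell-m\le F(a)-3\delta\}$ (a *primal cut*).

Go to Step 1.

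**Step 5.** Add $(\bar x,a)$ to the list of pairs $(z_i,y_i)$. Minimize $\sum_i\lambda_i(f(z_i)+g(y_i))$ over the probability vectors $\lambda$ with $\sum_i\lambda_i(y_i-z_i)=0$. Return $a^+=\sum_i\lambda_iy_i$.

An iteration needs at most two new gradients and one proximal evaluation. The programs in Steps 1 and 5 are finite-dimensional and convex, and they use only inner products of known vectors and known function values. We assume that they are solved exactly.

**Theorem 2.2.** *There are absolute constants $\kappa\in(0,1)$ and $C$ such that Algorithm 2.1 is well defined and stops after at most $CN_*(\delta)$ oracle calls. One of the following holds:*

1. *It returns $a^+$ with $F(a^+)<F(a)-\delta$.*
2. *It reports no descent, and $F(u)>F(a)-3\delta$ whenever $\|u-a\|\le4R$.*

*Proof.* We first fix $N$ and study one run, from Step 0 until the algorithm stops or doubles $N$. Until the last part of the proof, the constants in $O(\cdot)$ are absolute and independent of $\kappa$.

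Call an iteration *regular* if it reaches Step 4. Whenever Step 1 is entered, $\log\det(B/\mu)\le N$. Note also that $\tau\le1/(1000N)$.

**Consequences of the tests.** Suppose that both tests hold. Put $h=x-b$, $J=J_b(p,\Sigma)$ and $V=\Lambda_x(p,\Sigma)$. Since $p-\nabla f(b)=Bh$, expanding the square gives

$$J_b(p',\Sigma')=\Lambda_x(p',\Sigma')+\frac1T\big(\|p'-p\|_{B^{-1}}^2-\|h\|_B^2+2D_f(x,b)\big). \tag{2.4}$$

For $(p',\Sigma')\subset\mathcal P$, let $\xi=J_b(p',\Sigma')-J$. By (2.4) and Lemma 1.3(1),

$$\Lambda_x(p',\Sigma')-V=\xi-\frac1T\|p'-p\|_{B^{-1}}^2\ge0. \tag{2.5}$$

Thus $V$ is the minimum of $\Lambda_x$ over the ellipsoids in $\mathcal P$.

By convexity and (2.1),

$$D_f(x,b)\le\langle\nabla f(x)-\nabla f(b),h\rangle\le\tfrac12(D_f(x,b)+\eta)+\tfrac18\|h\|_B^2.$$

So $D_f(x,b)\le\frac14\|h\|_B^2+\eta$, and (2.4) yields

$$V\ge J+\frac{\|h\|_B^2}{2T}-\frac1{2000}. \tag{2.6}$$

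Next, write $\nabla f(z)-p=(\nabla f(z)-\nabla f(x))+(\nabla f(x)-\nabla f(b))-Bh$. The two tests give

$$r^2\le2\|h\|_B^2+D_f(x,b)+D_f(x,z)+2\eta\le\tfrac94\|h\|_B^2+D_f(x,z)+3\eta.$$

Consequently,

$$\Gamma:=\|h\|_B^2-2D_f(x,b)+2D_f(x,z)\ge\tfrac29r^2-3\eta. \tag{2.7}$$

**Progress of a shift.** Let $(p',\Sigma')\subset\mathcal P$ and $t=\|p'-p\|_{\Sigma^{-1}}$. The definitions and (2.4) give

$$J_z(p',\Sigma')-J=\Lambda_x(p',\Sigma')-V+\frac1T\Big(\Gamma+\|p'-\nabla f(z)\|_{B^{-1}}^2-2\tau\langle\nabla f(z)-p',d\rangle\Big).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\tfrac19r^2+\|p'-\nabla f(z)\|_{B^{-1}}^2\ge\tfrac1{10}\|p'-p\|_{B^{-1}}^2.$$

Since $\langle\tilde p-p,d\rangle=-w/2$, condition (2.3) implies

$$\langle\nabla f(z)-p',d\rangle\le2Nr^2-\delta-w/2+tw.$$

Combining these estimates with (2.5) and (2.7), we get

$$J_z(p',\Sigma')-J\ge\frac\xi{10}-\frac{2\tau w}T\Big(t-\frac14\Big)+\Big(\frac19-4N\tau\Big)\frac{r^2}T+\frac{\tau(w+4\delta)}{2T}-\frac{3\eta}T.$$

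We have $2\tau w/T\le1/125$, so the first two terms have a nonnegative sum by Lemma 1.3(3). The third term is nonnegative. The last two add up to $1/500-3/4000$. Hence a shift raises the minimum of $J_b$ by at least $1/1000$.

**Progress of a cut.** A dual cut excludes $\tilde p$, and $\|\tilde p-p\|_{\Sigma^{-1}}\le1/2$. By Lemma 1.3(2), it raises the minimum of $J_b$ by at least $1/50$.

When (2.3) fails,

$$\ell(c)-\psi(\tilde p)=(1-\tau)\langle\nabla f(z)-\tilde p,d\rangle+\|c-y\|^2/\alpha>2m-2\delta.$$

At a primal cut we therefore have $\ell(c)-m>F(a)-3\delta$. The cut excludes $c$, so it raises the minimum cost over $\mathcal X$ by at least $1/50$.

**Length of a run.** There are at most $150N+1$ primal cuts. Each update (2.2) multiplies $\det(B/\mu)$ by more than $5/4$, so there are at most $6N$ updates.

Number the regular iterations $1,\dots,n$, and attach the index $i$ to their quantities. We have $J_1\ge0$, because the first one has $b=a$.

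Suppose that updates occur between regular iterations $i$ and $i+1$. Then $b_{i+1}=x_i$, the operator $B$ has increased, and $\mathcal P$ has not grown. Lemma 1.4(2), (2.5) and (2.6) give

$$J_{i+1}\ge V_i\ge J_i-1/2000.$$

If no update occurs between them, then $J_{i+1}=J_i$ after a primal cut, and $J_{i+1}\ge J_i+1/1000$ otherwise. Since $V_i\le4N$, we conclude from (2.6) that

$$-N\le J_i\le4N+1,\qquad n=O(N),\qquad\|h_i\|_{B_i}^2=O(\delta). \tag{2.8}$$

In particular, a run uses $O(N)$ oracle calls.

**Correctness of the report in Step 1.** Suppose that $\|u-a\|\le4R$ and $F(u)\le F(a)-3\delta$. By (1.2), $\ell_i\le F$ for every primal cut. The gradient of $\ell_i$ is

$$v_i=\nabla f(z_i)-\tilde p_i+(c_i-y_i)/\alpha.$$

We have $\Sigma_i\preceq TB_i$ and $B\succeq B_i\succeq\mu I$, where $B$ is the current operator. Hence

$$\|v_i\|_{B^{-1}}\le r_i+\frac{\sqrt T}2+\frac{\|c_i-y_i\|}{\alpha\sqrt\mu}.$$

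For a cut of either kind,

$$m_i\ge\max\big\{r_i\sqrt{N\delta},\ \delta/2,\ \|c_i-y_i\|\sqrt{\delta/\alpha}\big\}. \tag{2.9}$$

Thus $\sigma\sqrt\mu\,\|v_i\|_{B^{-1}}/m_i\le2\kappa+\sqrt\kappa\le3\sqrt\kappa$.

Put $W=\sum v_i\otimes v_i/m_i^2$, summing over the primal cuts. By Lemma 1.4(1), the ellipsoid $(u,(\sigma^{-2}I+W)^{-1})$ lies in $\mathcal X$. By (1.6), its cost is at most

$$N+\log\det(B/\mu+\sigma^2W)\le2N+9\kappa(150N+1).$$

This is at most $3N$ for small $\kappa$. So the algorithm does not report no descent, and (2) follows.

**Slow variation of the directions.** Lemma 1.3(1) and the stopping rule in Step 1 give

$$\|c_i-a\|^2\le3N\sigma^2,\qquad\sum_{i<n}\|c_{i+1}-c_i\|^2\le3N\sigma^2.$$

Put $\rho=\sigma/(\kappa\sqrt N)$, so that $\rho\le\sigma$. By (2.8) and $B_i\succeq\mu I$, we have $\|h_i\|=O(\rho)$.

The point $b_{i+1}$ is one of $b_i$, $x_i$ and $z_i$, and $z_i$ lies between $x_i$ and $c_i$. Therefore

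$$\|b_{i+1}-a\|\le\max\{\|b_i-a\|+\|h_i\|,\ \sigma\sqrt{3N}\}.$$

It follows that $\|d_i\|=O(N\rho)$, and then

$$\|x_{i+1}-x_i\|\le\|h_{i+1}\|+\|h_i\|+\tau_i\|d_i\|=O(\rho).$$

Since $c_1=b_1=a$, we obtain, with $d_0=0$,

$$\sum_{i=1}^n\|d_i-d_{i-1}\|^2=O(N\sigma^2). \tag{2.10}$$

**Correctness of Step 5.** Put $W'=\sum(y_i-z_i)\otimes(y_i-z_i)/m_i^2$, summing over the dual cuts. We have $y_i-z_i=(y_i-c_i)+(1-\tau_i)d_i$. By (2.9),

$$T\mu W'\preceq W_1+\frac{8\kappa^2}{\sigma^2}\sum_{i=1}^nd_i\otimes d_i,\qquad W_1\succeq0,\quad\operatorname{tr}W_1\le2\kappa n.$$

Now use (1.6), (2.10) and Lemma 1.5 with $\lambda=\kappa^{2/3}$. They give $\log\det(I+T\mu W')=O(\kappa^{2/3}N)$. We fix $\kappa$ so small that this is at most $N$ and the earlier requirement on $\kappa$ holds. Then

$$\log\det(I+TBW')=\log\det(B/\mu)+\log\det(\mu B^{-1}+T\mu W')\le2N. \tag{2.11}$$

We claim that no $p'\in H$ satisfies

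$$f(z_i)+g(y_i)+\langle p',y_i-z_i\rangle\ge F(a)-\delta \tag{2.12}$$

for all pairs on the final list. Suppose that such a $p'$ exists. By Lemma 1.4(1), the ellipsoid with center $p'$ and shape $\Sigma'=((TB)^{-1}+W')^{-1}$ lies in $\mathcal P$. So $\mathcal P$ has nonempty interior, and Step 5 was entered from Step 3 with $\bar x=x$ and $V>4N$.

For the pair $(x,a)$, inequality (2.12) reads $f(a)-f(x)+\langle p',x-a\rangle\le\delta$. Together with (2.11), this gives $\Lambda_x(p',\Sigma')\le4N$, contrary to (2.5). The claim is proved.

Apply Farkas' lemma in the span of the vectors $y_i-z_i$. It yields a probability vector $\lambda$ with

$$\sum_i\lambda_i(y_i-z_i)=0,\qquad\sum_i\lambda_i(f(z_i)+g(y_i))<F(a)-\delta.$$

Thus the program in Step 5 is feasible, and Jensen's inequality proves (1).

**The number of doublings.** Put $t_0=\sigma\beta_{N/4}/(\kappa N)$. The properties of $\omega$ give

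$$4000N\omega(t_0)\le16000\kappa^{-2}\Phi(N/4).$$

By (1.5), there is an absolute $C_1$ such that $\omega(t_0)\le\eta$ for all $N\ge C_1N_*(\delta)$. We show that such an $N$ is never doubled.

For this $N$, condition (1.4) implies $D_f(x+h,x)\le\eta+\eta\|Ah\|^2/t_0^2$ for all $x$ and $h$. Expanding $D_f(x+h,u)\ge0$, we find

$$\langle\nabla f(u)-\nabla f(x),h\rangle\le D_f(x,u)+\eta+\eta\|Ah\|^2/t_0^2.$$

Optimize over scalar multiples of $h$. It follows that each term $v\otimes v$ added in (2.2) satisfies

$$\langle v,h\rangle^2\le4\eta\|Ah\|^2/t_0^2\qquad(h\in H). \tag{2.13}$$

Consider $B$ after $k$ updates, and work in the span of the added vectors. Compress $36\eta t_0^{-2}A^*A$ to this span and raise its eigenvalues below $\mu$ to $\mu$. Call the result $G$. By (2.13), each added vector satisfies $\|v\|_{G^{-1}}^2\le1/9$.

We also have $36\eta/(t_0^2\mu)\le\beta_{N/4}^{-2}$. So (1.6), the min-max principle and (1.5) give

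$$\log\det(B/\mu)\le\log\det(G/\mu)+\frac k9\le2\sum_i\log_+\frac{s_i}{\beta_{N/4}}+\frac k9\le\frac N2+\frac k9.$$

On the other hand, $k\le\log\det(B/\mu)/\log(5/4)\le\frac92\log\det(B/\mu)$. Hence $\log\det(B/\mu)\le N$, and $N$ is not doubled. Summing the costs of the runs completes the proof. ∎

We now call Algorithm 2.1 at successive scales. Put $F_\delta=F+\delta\|\cdot-x^0\|^2/R^2$ and regard the quadratic term as part of $g$. By completing the square, a proximal evaluation for the modified function is one proximal evaluation for $g$.

**Algorithm 2.3.** Given $x^0\in\operatorname{dom}g$ and $R,\varepsilon>0$, proceed as follows.

**Step 1.** For $\delta=\varepsilon/4,\varepsilon/2,\varepsilon,\dots$, apply Algorithm 2.1 to $F_\delta$ from $a=x^0$, until it first reports no descent. Keep this $\delta$ and $a=x^0$.

**Step 2.** If $\delta=\varepsilon/4$, return $a$. Otherwise halve $\delta$. Apply Algorithm 2.1 to $F_\delta$ repeatedly, replacing $a$ by $a^+$, until it reports no descent. Repeat Step 2.

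**Theorem 2.4.** *Assume (1.4). Let $x_*$ satisfy $\|x_*-x^0\|\le R$ and $F(x_*)\le\inf F+\varepsilon/4$; in particular, $x_*$ may be a minimizer within distance $R$ of $x^0$. Put $\Delta=F(x^0)-\inf F$ and $j_*=\lceil\log_2\max\{1,\Delta/\varepsilon\}\rceil$. Then:*

1. *Algorithm 2.3 returns $a$ with $F(a)\le F(x_*)+\varepsilon$ after at most*
$$C\sum_{j=0}^{j_*}N_*(2^j\varepsilon)\le C(j_*+1)N_*(\varepsilon)$$
*oracle calls, where $C$ is an absolute constant.*
2. *If $\beta_{2t}\ge\gamma\beta_t$ for some $\gamma>0$ and all $t\ge1$, the number of calls is $O_\gamma(N_*(\varepsilon)+j_*)$.*

*Proof.* Descent by $\delta$ from $x^0$ is impossible when $\delta\ge\Delta$. So Step 1 ends with $\delta\le2^{j_*}\varepsilon$.

If no descent is reported at a point with $\|a-x^0\|\le3R$, then Theorem 2.2(2) with $u=x_*$ gives

$$F_\delta(a)<F(x_*)+4\delta. \tag{2.14}$$

This applies at the end of Step 1. After $\delta$ is halved, (2.14) implies

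$$F_\delta(a)<F(x_*)+8\delta\le\inf F+9\delta.$$

At the new scale there are therefore at most nine descents, and every point $a$ satisfies $\|a-x^0\|\le3R$. So (2.14) holds again when that scale ends. At $\delta=\varepsilon/4$ it gives the required accuracy.

Each scale uses Algorithm 2.1 at most eleven times. Also $N_*(\delta)\le16N_*(4\delta)$ by (1.5). This proves (1).

Under the assumption in (2), $\Phi(2t)\ge\frac14\gamma^2\Phi(t)$. Hence $N_*(4\delta/\gamma^2)\le\lceil N_*(\delta)/2\rceil$. The terms $N_*(2^j\varepsilon)-1$ then decay geometrically, which proves (2). ∎

For the lower bounds we use a consequence of the spectral theorem. If $s_k>0$, there are orthonormal vectors $e_1,\dots,e_k$ with

$$\sum_{i=1}^k(s_i/2)^2\langle u,e_i\rangle^2\le\|Au\|^2\qquad(u\in H). \tag{2.15}$$

Indeed, for $s_i>s_\infty:=\lim_js_j$, take eigenvectors of $(A^*A)^{1/2}$. Take any remaining vectors from its spectral subspace for $[s_\infty/2,s_\infty]$.

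**Theorem 2.5.** *Fix $A$, $\omega$, $R$ and $x^0$. Consider any randomized method that knows these data and makes at most $n$ oracle calls. There is a problem satisfying (1.4), with $g=0$ and a minimizer within distance $R$ of $x^0$, on which the error is at least $\Phi(48(n+1))/800$ with probability at least $1/2$.*

*Consequently, guaranteeing accuracy $\varepsilon$ with probability greater than $1/2$ requires $n+1\ge N_*(\varepsilon)/C$, where $C$ is absolute.*

*Proof.* Put $m=16(n+1)$, $\beta=\beta_{3m}/17$ and $t=R\beta/(6m^{3/2})$. Since $16\beta<\beta_{3m}$, we have $\sum_i\log_+(s_i/(16\beta))>3m>m\log16$. We can therefore choose positive integers $m_1,\dots,m_k$ with sum $m$ and $16^{m_i}\le s_i/\beta$.

**The random function.** The *nodes* are the $m$ pairs $(i,j)$ with $1\le j\le m_i$. Each receives an independent uniform label from $\{\text{left},\text{right}\}\times\{1,\dots,m\}$.

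Let $I_{i,0}$ be the interval with center $0$ and length $s_iR/\sqrt m$. Let $I_{i,j}$ be the outer quarter of $I_{i,j-1}$ selected by the label of $(i,j)$, and let $o_{ij}$ be the number in that label. On $\mathbb R^k$, define

$$\varphi_{ij}(y)=4^{-j}\operatorname{dist}(y_i,I_{i,j})-3to_{ij},\qquad\varphi=\max\{0,\max_{i,j}\varphi_{ij}\}.$$

The function $\varphi$ is convex and $1$-Lipschitz. With $e_i$ as in (2.15), set

$$\widehat\varphi(y)=\min_{y'}\Big(\varphi(y')+\frac{\|y'-y\|^2}{2t}\Big),\qquad f(x)=\frac{\omega(t)}{2t}\,\widehat\varphi\Big(\big(\tfrac{s_i}2\langle x-x^0,e_i\rangle\big)_{i\le k}\Big).$$

The envelope $\widehat\varphi$ is $1$-Lipschitz and has a $1/t$-Lipschitz gradient. Hence, with $r=\|A(x'-x)\|$,

$$D_f(x',x)\le\omega(t)\min\{r/t,r^2/t^2\}\le\omega(r).$$

The envelope vanishes on $\prod_iI_{i,m_i}$. Since $k\le m$, the minimum $0$ of $f$ is attained within distance $R$ of $x^0$.

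**Simulation of the oracle.** We reveal the nodes of each coordinate in order of increasing $j$. The first unrevealed node of a coordinate is *active*. A *test* asks whether an active node has a specified label. A node is revealed after a successful test, or after its $m$-th unsuccessful test.

Fix a query with coordinates $y$. The *value* of a label of an active node is the number $\varphi_{ij}(y)$ that it would produce. Let $\zeta$ be $4^{-j}$ times the larger of the distances from $y_i$ to the two outer quarters of $I_{i,j-1}$. Then $\zeta\ge4^{-j}|I_{i,j}|\ge6tm$.

All $m$ labels on the farther side have value at least $\zeta/2$, and at least one of them is untested. Every deeper piece in this coordinate has value at most $\zeta/2$, whatever the labels are. Thus:

$(*)$ The largest untested value of an active node is at least $3tm$, and it dominates all possible values of deeper pieces in that coordinate.

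Let $M$ be the current maximum of $0$ and the revealed pieces at $y$. While some untested label of an active node has value greater than $M-3t$, test the one with the largest value.

When this procedure ends, $(*)$ shows that all unrevealed pieces are at most $M-3t$ at $y$. So the revealed pieces determine $\varphi$ on the ball of radius $t$ about $y$. They therefore determine $\widehat\varphi(y)$ and $\nabla\widehat\varphi(y)$. Treat the output of the method as one further query.

**Counting the tests.** Given the past, the label of an active node is uniform among its untested labels. Each test thus succeeds with conditional probability between $1/(2m)$ and $1/m$. During one query, the expected number of tests up to the first success, or up to the end if there is none, is at most $2m$.

By $(*)$, the tested values do not increase during a query. After a success at value $v$, all further tested values lie in $(v-3t,v]$. Each node has at most two labels with values in that interval. So a query uses at most $4m$ tests in expectation.

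Over $n+1$ queries, the expected number of successes is at most $4(n+1)$. The same bound holds for the nodes revealed after $m$ failures. The expected number of revealed nodes is therefore at most $m/2$.

By Markov's inequality, some node remains active with probability at least $1/2$. In that case $(*)$ gives $M\ge3tm+3t$ at the output, and hence $\widehat\varphi\ge M-t/2\ge3tm$ there. Since $t\ge R\beta_{3m}(3m)^{-3/2}/20$, the error is at least

$$\tfrac32m\,\omega(t)\ge\Phi(3m)/800.$$

Averaging gives one fixed choice of labels with this property. The final assertion follows from (1.5). ∎

For the quadratic modulus, proximal evaluations are needed even when $f$ is known completely.

**Theorem 2.6.** *Let $\omega(t)=t^2/2$, $x^0=0$ and $\dim H\ge4n+6$. There is a quadratic $f$ satisfying (1.4) with the following property. For every deterministic method that knows $f$ and makes at most $n$ calls concerning $g$, there is a subspace indicator $g$ such that $F$ has a minimizer of norm at most $R$ and the error is at least*

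$$\frac{s_{2n+3}^2R^2}{32(n+2)^2}.$$

*Proof.* We may assume $s=s_{2n+3}/2>0$. Put $k=n+1$ and $\zeta=R/(2\sqrt{k+1})$. Let $\Pi$ project onto $U=\operatorname{span}\{e_1,\dots,e_{2k+1}\}$. Fix unit vectors $u_0\in U$ and $v_0\in U^\perp$, and set $f(x)=\frac{s^2}2\|\Pi x-\zeta u_0\|^2$. By (2.15), condition (1.4) holds.

Regard the output as query $k$. After query $j$, choose unit vectors $u_j\in U$ and $v_j\in U^\perp$ orthogonal to the earlier vectors $u_i,v_i$ and to all queries so far. Let $g$ be the indicator of the span of the orthogonal vectors

$$w_i=(u_i+v_i)-(u_{i+1}-v_{i+1})\quad(0\le i<k),\qquad w_k=u_k+v_k.$$

Query $j$ is orthogonal to $w_i$ for $i\ge j$. Its answer therefore depends only on vectors already chosen, so the construction is consistent.

The point $\zeta\sum_iw_i$ has value $0$ and norm at most $R$. A feasible output is $x=\sum_it_iw_i$ with $t_k=0$. The $k+1$ coefficients of $\Pi x-\zeta u_0$ along $u_0,\dots,u_k$ then sum to $-\zeta$. Hence $f(x)\ge s^2\zeta^2/(2(k+1))$, as claimed. ∎

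**Corollary 2.7.** *Let $\omega(t)=t^{1+\nu}/(1+\nu)$ with $0\le\nu\le1$, and let $s_i\le Si^{-q}$ with $q\ge0$. Under the assumptions of Theorem 2.4, Algorithm 2.3 uses*

$$O_q\left(1+j_*+\Big(\frac{(SR)^{1+\nu}}\varepsilon\Big)^{\frac{2}{1+3\nu+2q(1+\nu)}}\right)$$

*oracle calls. If also $s_i\ge S'i^{-q}$ for some $S'>0$ and all $i$, this order in $\varepsilon$ is optimal among randomized methods. In that case, for $\nu=1$, deterministic methods also need this order of calls concerning $g$ alone.*

*Proof.* The inequality $k!\ge(k/e)^k$ gives $\beta_t\le S(q/t)^q$, with $0^0=1$. Substituting this in Theorem 2.4(1) gives a geometric sum. Taking $k=\lceil t\rceil$ in the definition gives $\beta_t\ge s_{\lceil t\rceil}/e$. Theorems 2.5 and 2.6 now give the lower bounds. ∎

## 3. Application to Image Restoration

Let $b=Ax+\text{noise}$ be a blurred image. We recover $x$ from

$$\min_{x\in H}\ \phi(Ax-b)+g(x). \tag{3.1}$$

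The LASSO model used in [2] has $\phi=\frac12\|\cdot\|^2$ and $g=\lambda\|\cdot\|_1$. Here $g$ may be any proper, lower semi-continuous convex regularizer, such as total variation with constraints. We give theoretical comparisons only and report no numerical experiments.

**Corollary 3.1.** *Let $\phi$ be convex and $s_i(A)\le Si^{-q}$ with $q\ge0$. Suppose that (3.1) has a minimizer within distance $R$ of $x^0\in\operatorname{dom}g$, and let $\Delta$ be the initial gap.*

1. *If $\nabla\phi$ is $1$-Lipschitz, accuracy $\varepsilon$ is reached with*
$$O_q\Big(1+(S^2R^2/\varepsilon)^{1/(2+2q)}+\log_+(\Delta/\varepsilon)\Big)$$
*evaluations of $A$, $A^*$, $\phi$, $\nabla\phi$, $g$ and $\operatorname{prox}_{\alpha g}$.*
2. *If $\phi$ is $G$-Lipschitz, accuracy $\varepsilon$ is reached with*
$$O_q\Big(1+(GSR/\varepsilon)^{1/(1+q)}+\log_+(\Delta/\varepsilon)\Big)$$
*such evaluations, with the proximal operator of $\phi$ in place of its gradient.*

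*Proof.* In (1), the function $f=\phi(A\cdot-b)$ satisfies (1.4) with $\omega(t)=t^2/2$. Apply Corollary 2.7.

In (2), replace $\phi$ by its Moreau envelope with parameter $\varepsilon/(2G^2)$. The envelope lies between $\phi-\varepsilon/4$ and $\phi$. A minimizer of (3.1) can therefore serve as $x_*$ in Theorem 2.4 for the smoothed problem. Apply Corollary 2.7 with $\nu=1$ and the operator $G\sqrt{2/\varepsilon}\,A$. The error in (3.1) is at most $5\varepsilon/4$, and rescaling $\varepsilon$ finishes the proof. ∎

For example, a blur with a square-integrable kernel on a bounded image domain is a Hilbert–Schmidt operator. It satisfies $s_i\le\|A\|_{\mathrm{HS}}\,i^{-1/2}$. Part (1) then gives $O(\varepsilon^{-1/3})$ evaluations for every such blur and every regularizer for which (3.1) has a solution.

**Table 1.** Dependence of the number of evaluations on $\varepsilon$ when $s_i=O(i^{-q})$.

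| Data term | Standard method | Algorithm 2.3 |
|---|---|---|
| Lipschitz gradient | $\varepsilon^{-1/2}$ [1] | $\varepsilon^{-1/(2+2q)}$ |
| $\nu$-Hölder gradient | $\varepsilon^{-2/(1+3\nu)}$ [4] | $\varepsilon^{-2/(1+3\nu+2q(1+\nu))}$ |
| Lipschitz, with a proximal operator | $\varepsilon^{-1}$ [24] | $\varepsilon^{-1/(1+q)}$ |

**Remark 3.2.** Algorithms 1.1 and 1.2 with $\theta_n\in[0,1]$ have no comparable worst-case guarantee, even when $A$ has rank one. Take $H=\mathbb R$, $g=0$ and $x^0=x^1=0$. For $n$ so large that $\gamma=R/(\alpha_1n(n+1))\le R/2$, let

$$f(x)=\min_u\big(\gamma|u-R|+\tfrac12(x-u)^2\big).$$

Since $|f'|\le\gamma$ and $\alpha_j\le\alpha_1$, we have $|x^{j+1}-x^j|\le j\alpha_1\gamma$. Hence $|x^{n+1}|\le R/2$, and the error is at least $R^2/(4\alpha_1n(n+1))$.

## 4. Conclusion

Under (1.4), and given a bound on the distance to a solution, an adaptive method can exploit the whole spectrum of $A$ while using only the ordinary proximal operator of an arbitrary convex regularizer. Its oracle count has the optimal order for power-law spectra and is within a logarithmic factor of the optimum for every spectrum.

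We have not removed that logarithm for rapidly decaying spectra, and our guarantees concern objective values rather than convergence of the iterates. The method stores its cuts, solves auxiliary convex programs and has very large constants. Whether a practical iteration can attain the same rates remains open.
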